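# Shared Gains, Weaker Incentives: The Value of Debiasing Labels under Fairness Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness constraint ties together the decisions made on different groups, so that correcting one group's biased labels can help every group. It is tempting to conclude that a fair firm has more reason to pay for the correction. We show that, on average over the firm's misclassification costs, sharing the benefit weakens the incentive. When labels of qualified disadvantaged agents are flipped at random and costs are weighted log-uniformly, we prove a conservation law. For every population and every constraint unaffected by the flips, the firm's value of debiasing plus the spillover to the advantaged group equals the unconstrained value. Among all these constraints, Equality of Opportunity gives the smallest value, and it is essentially the only one that does. For arbitrary labeling biases on finitely many types, a constraint never raises the value of debiasing if and only if correcting an underestimate never hurts any agent. We identify exactly the cost weightings for which this holds. Finally, with uniformly weighted costs, Demographic Parity multiplies the value of removing any rank-preserving bias by exactly the population share of the affected group.

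## 1 Introduction

Training labels often record the errors of earlier decision makers, and these errors fall unevenly on demographic groups. One response is to impose a fairness criterion, such as Demographic Parity (DP) or True Positive Rate Parity (TPR, also called Equality of Opportunity; Hardt, Price, and Srebro 2016). Another is to repair the labels. A regulator can require the first, but the second is costly and is usually left to the firm.

Liao and Naghizadeh (2023) study a firm whose data mislabels qualified members of a disadvantaged group. They show that DP and TPR remain satisfied under this bias, while the acceptance thresholds of *both* groups rise. Without a constraint, only the disadvantaged group is affected. In the discussion after their Lemma 2, they infer informally that fairness strengthens the firm's incentive to debias, since both groups now gain from it.

*We ask how much a fair firm would pay for clean labels, and how this amount depends on who else benefits.* The same quantity measures the utility that a firm loses by training on biased labels, so the answer also ranks fairness criteria by robustness.

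**Overview of findings and contributions.** We consider constraints whose feasible set is unchanged by the bias. At a single cost, no distribution-free comparison with the unconstrained firm is possible (Lemma 1), so we average over costs.

*(1) The firm's incentive and the spillover have a constant sum.* Under label flipping and log-uniform weights, a constraint lowers the value of debiasing by exactly a weighted count of the qualified advantaged agents who gain from debiasing (Proposition 1). This holds for any features, hypothesis class, and bias level.

*(2) TPR gives the weakest incentive of all.* In the same setting, no constraint loses less utility to the bias than TPR. We compute this loss, characterize the cases of equality, and prove a stability bound with the best constant (Proposition 2).

*(3) Sharing gains is equivalent to never raising the incentive.* For arbitrary biases on finitely many types, the constraints that never raise the value of debiasing are those under which correcting an underestimate hurts nobody. Every other constraint can raise it by an unbounded factor (Proposition 3).

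*(4) An exact formula for DP.* With uniform weights, the value under DP is the unconstrained value times the biased group's population share, plus a term for misranking within that group (Proposition 4).

**Related work.** Blum and Stangl (2020) show that TPR can recover the Bayes optimal classifier from biased data. Sharma and Deshpande (2024) extend this to Massart noise, and to general hypothesis classes whose best classifier is fair and robust. These results give conditions under which the loss from bias is zero. We need neither a margin nor a fair optimum. We compute the cost-averaged loss and show that it is minimal among all constraints unaffected by the bias.

Earlier findings on incentives point in both directions. Fu et al. (2022) give a parametric model in which Equality of Opportunity, compared with equal treatment, lowers a firm's learning effort and can hurt everyone. Singh, Kempe, and Joachims (2021) give a ranking example in which a different fairness notion raises the value of information, and ask how general this is. Propositions 1 and 3 determine the direction of the effect for label debiasing. Appendix B covers further related work and the sources of our techniques.

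## 2 Problem Setting

We use the model of Liao and Naghizadeh (2023), with general features and policies.

**The agents.** An agent has a group $G\in\{a,b\}$, features $X$ in an arbitrary measurable space, and a qualification state $Y\in\{0,1\}$. Group $g$ has population share $n_g>0$, qualification rate $\alpha_g>0$, and qualification profile $\gamma_g(x)=\mathbb P(Y=1\mid X=x,G=g)$. We write $\gamma=\gamma_G(X)$ and
$$A_g=n_g\alpha_g,\qquad A=A_a+A_b,\qquad \sigma=A_b/A .$$
Thus $\sigma$ is the share of the disadvantaged group $b$ among qualified agents.

**The firm.** A policy $\pi(x,g)\in[0,1]$ is an acceptance probability. Let $N(\pi)=\mathbb E[\pi]$ be the accepted mass, and let $T_g(\pi)=\mathbb E[\gamma\pi 1\{G=g\}]$ be the accepted qualified mass in group $g$. The firm gains $u_+$ from a qualified acceptance and loses $u_-$ from an unqualified one. We call $c=u_-/(u_++u_-)$ its *cost*. In units of $u_++u_-$, its payoff is
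$$U_c(\pi)=\mathbb E[(\gamma-c)\pi]=T_a(\pi)+T_b(\pi)-cN(\pi).$$

A *constraint* is a set $K$ of policies containing the constant policies $0$ and $1$. It may encode both a hypothesis class and a fairness criterion. MU (maximum utility) is the set of all policies. DP consists of the policies with equal selection rates, and TPR of those for which
$$\Delta(\pi):=T_a(\pi)/A_a-T_b(\pi)/A_b=0 .$$
The *soft* versions allow the two rates to differ by at most $\epsilon$.

We assume that maxima over $K$ are attained, which holds for these examples by weak compactness. Ties may be broken by any measurable rule.

**Dataset biases.** A *labeling bias* replaces $\gamma$ by another profile $\hat\gamma$ with values in $[0,1]$, leaving the law of $(X,G)$ unchanged. The main example is *label flipping* at level $\beta\in(0,1)$:
$$\hat\gamma_a=\gamma_a,\qquad \hat\gamma_b=\beta\gamma_b .$$
Throughout, $K$ is the same set for clean and biased data. This is true of DP under every labeling bias. It is true of TPR under label flipping, because $T_b$ and $A_b$ are both multiplied by $\beta$.

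**The value of debiasing.** Let $\pi_c$ maximize $U_c$ over $K$, and let $h(c)=U_c(\pi_c)$. With biased data, the firm instead chooses a maximizer $\hat\pi_c$ of $\mathbb E[(\hat\gamma-c)\pi]$ over $K$. We allow all $c\ge0$; for $c>1$ both policies are $0$. Clean labels are worth
$$v_K(c)=h(c)-U_c(\hat\pi_c)\ \ge 0 .$$

A dataset is typically used for several products, or is cleaned before the terms of its use are known. For a positive continuous weight $w$ on $(0,1)$, we therefore define
$$V_K^w=\int_0^1 v_K(c)\,w(c)\,dc,\qquad V_K=\int_0^1 v_K(c)\,\frac{dc}{c}.$$
The log-uniform weight $1/c$ has a direct meaning. If each loan puts one unit at risk ($u_-=1$), then $u_++u_-=1/c$. So $V_K$ is the expected monetary value of debiasing when the break-even probability $c$ is uniform on $(0,1)$.

## 3 Analytical Results

We first explain why we average over costs. Proofs are in Appendix C.

**Lemma 1 (No comparison at a single cost).** *Suppose there are finitely many types $(x,g)$, all of positive mass, and $K$ excludes some deterministic policy. For every $c\in(0,1)$, there is a pair $(\gamma,\hat\gamma)$ with $v_K(c)<v_{\rm MU}(c)$, and another with $v_K(c)>v_{\rm MU}(c)$.*

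Our main tool evaluates the biased firm's policy at a different cost from the one it was chosen for.

**Lemma 2 (Change of cost).** *Consider any constraint and labeling bias, and let $\hat A=\mathbb E[\hat\gamma]$. For $\lambda>0$, define*
$$R(\lambda)=\int_0^\infty\big[h(c)-U_c(\hat\pi_{\lambda c})\big]\frac{dc}{c}\ \ge0 .$$
*Then $V_K=R(\lambda)-A\ln\lambda-(1/\lambda-1)\hat A$.*

### 3.1 Impacts of Label Flipping

Let $\pi_{s,c}$ be the policy chosen under label flipping at level $s\in(0,1]$, so that $\hat\pi_c=\pi_{\beta,c}$. The cost-weighted mass of qualified *advantaged* agents who are rejected is
$$L_K(s)=\int_0^1\big[A_a-T_a(\pi_{s,c})\big]\frac{dc}{c}.$$
Improving group $b$'s labels from level $\beta$ to level $s$ gives these agents a net gain of $L_K(\beta)-L_K(s)$. We aggregate these gains into the *spillover*
$$S_K=\int_\beta^1\big[L_K(\beta)-L_K(s)\big]\frac{ds}{s^2}.$$
Finally, let $\ell(z)=z-1-\ln z$.

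**Proposition 1 (Conservation law).** *Under label flipping, for every population and every constraint $K$,*
$$V_K+S_K=V_{\rm MU}=A_b\,\ell(\beta).$$

If the qualified members of group $a$ gain whenever group $b$'s labels improve, the firm therefore values debiasing *less* than an unconstrained firm does. It values debiasing more exactly when the spillover is negative.

For intuition, note that $\int_0^1N(\hat\pi_c)\,dc=\hat A$ for every constraint (Appendix C.2). The bias always removes the same total number of acceptances, and the constraint only decides whose they are. An unconstrained firm takes them all from group $b$, and so has to reject some very profitable agents. Coupling the groups spreads the rejections over agents who are closer to breaking even.

We next find how far the incentive can fall.

**Proposition 2 (TPR is the least sensitive constraint).** *Under label flipping, let $\rho=1-\sigma(1-\beta)$. The following hold for every population and every constraint $K$.*

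*(i) $V_K\ge A\,\ell(\rho)$, with equality if $K\subseteq{\rm TPR}$. In particular,*
$$\min_K V_K=V_{\rm TPR}=A\,\ell(\rho)\le\sigma V_{\rm MU}.$$

*(ii) $V_K=V_{\rm TPR}$ if and only if, for almost every $c$, both $\hat\pi_c$ and some maximizer of $U_c$ over $K$ satisfy TPR parity.*

*(iii) If $\Delta(\pi_c)>0$ at some cost $c$, then*
$$V_K\ge V_{\rm TPR}+2A\left(\frac{\sigma(1-\sigma)(1-\beta)\,\Delta(\pi_c)}{\rho}\right)^2 .$$
*The constant $2$ cannot be increased.*

The value under TPR depends on neither the features nor the hypothesis class. On TPR policies, flipping labels in one group has the same effect as replacing $c$ by $c/\rho$. Lemma 2 shows that every constraint loses at least this much.

Corollary 1 of Liao and Naghizadeh (2023) shows that group $b$'s threshold moves more slowly under TPR than under DP at $\beta=1$, when $\alpha_b$ is small. Proposition 2 is a counterpart for cost-averaged payoffs that covers every population, bias level, and competing constraint. It also says that the most robust criterion leaves the firm the least reason to repair its data.

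**Corollary 1.** *Let $K$ be soft DP or soft TPR, with any tolerance $\epsilon\ge0$. Under label flipping, $L_K$ is nonincreasing and $V_{\rm TPR}\le V_K\le V_{\rm MU}$.*

The spillover can be negative when decisions may not depend on the group.

**Example 1 (Group-blind DP).** There are four equally likely feature values. Half of the agents at each of $x_1,x_2$ belong to group $b$, and none at $x_3,x_4$ do. Let
$$\gamma_a=\big(\tfrac12,\tfrac{3+\beta}4,1,0\big),\qquad \gamma_b(x_1)=\tfrac12,\qquad\gamma_b(x_2)=0 .$$
A group-blind policy satisfies DP exactly when $\pi(x_1)+\pi(x_2)=\pi(x_3)+\pi(x_4)$. The pooled profile is $(\frac12,\frac{3+\beta}8,1,0)$, and flipping lowers its first entry to $\frac{1+\beta}4$.

For $c\in(\frac14,\frac12)$, the firm accepts $\{x_1,x_3\}$ with clean labels and $\{x_2,x_3\}$ with biased labels, so $v_K(c)=(1-\beta)/32$. Since $V_{\rm MU}=\ell(\beta)/16$, the ratio $V_K/V_{\rm MU}$ tends to infinity as $\beta\to1$. Here debiasing takes acceptances away from the qualified advantaged agents at $x_2$.

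### 3.2 Impacts of General Labeling Biases

The link between shared gains and weak incentives extends to other biases and weights. For the next result, there are $m$ types, profiles lie in $(0,1)^m$, and
$$U_c(\pi)=\sum_ip_i(\gamma_i-c)\pi_i .$$
Here $p_i>0$ is the mass of type $i$ times its stake, such as its loan size. We fix a constraint $K\subseteq[0,1]^m$ whose convex hull is a polytope. Stakes can vary while $K$ stays fixed, even if $K$ is defined through the masses.

We say that $K$ *shares gains* if $\hat\gamma\le\gamma$ implies $\hat\pi_c\le\pi_c$ coordinatewise, whenever both optima are unique. We call $w$ *admissible* if $1/w$ is concave. The weights $1$, $\frac1c$, $\frac1{1-c}$ and $\frac1{c(1-c)}$ are all admissible.

**Proposition 3 (Sharing gains and weakening incentives).** *For any admissible $w$, the following are equivalent.*

*(a) $K$ shares gains.*

*(b) Every edge of the convex hull of $K$ joins two coordinatewise comparable policies.*

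*(c) $V_K^w\le V_{\rm MU}^w$ for all $p,\gamma,\hat\gamma$.*

*(d) There is a finite $M$ such that $V_K^w\le MV_{\rm MU}^w$ for all $p,\gamma,\hat\gamma$.*

*If $w$ is not admissible, then DP with one type per group satisfies (a) but not (c).*

Every constraint that is closed under coordinatewise maxima and minima shares gains. Examples include group-wise threshold policies (randomized at the threshold) under hard or soft DP or the four-fifths rule, for any number of disjoint groups. The Lipschitz constraints of individual fairness (Dwork et al. 2012) are another example.

If the firm may reorder agents within a group, then under DP those agents compete for a fixed number of places. We can measure this effect exactly. Return to the setting of Section 2, let $\hat\gamma_a=\gamma_a$, and suppose that $\gamma_a,\gamma_b,\hat\gamma_b$ have atomless distributions within their groups. Let $q_a,q_b,\hat q_b$ be their decreasing quantile functions on $(0,1)$. Let $\bar q_b(t)$ be the mean *true* qualification of the group $b$ agents whom $\hat\gamma_b$ places at rank $t$. The bias is *rank-preserving* if $\hat\gamma_b$ is a strictly increasing function of $\gamma_b$. In that case $\bar q_b=q_b$.

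**Proposition 4 (The value of debiasing under DP).**

*(i) For $w\equiv1$ and any such bias,*
$$V^w_{\rm DP}=n_bV^w_{\rm MU}+n_an_b\int_0^1q_a(t)\big[q_b(t)-\bar q_b(t)\big]dt .$$
*The last integral is nonnegative. For a rank-preserving bias, $V^w_{\rm DP}=n_bV^w_{\rm MU}$.*

*(ii) If the bias is rank-preserving and $\hat q_b\le q_b\le q_a$, then for every $c_0\in(0,1]$,*
$$\int_0^{c_0}v_{\rm DP}(c)\,dc\le n_b\int_0^{c_0}v_{\rm MU}(c)\,dc .$$

*(iii) If the bias is rank-preserving, then $v_{\rm DP}(c)\le n_b\,\mathbb P(|\gamma-c|\le n_b\mid G=a)$. Hence, at any fixed cost with $v_{\rm MU}(c)>0$, the ratio $v_{\rm DP}(c)/v_{\rm MU}(c)$ tends to $0$ as $n_b\to0$ with the within-group distributions fixed.*

By part (i), DP can raise the average incentive only when the bias misranks the members of group $b$. Parts (i) and (ii) together say that, for a rank-preserving bias against a disadvantaged group, DP shrinks the total incentive and moves what remains toward high costs. Part (iii) shows that no averaging is needed when the group is small.

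## 4 Numerical Illustrations

The numbers below are evaluations of closed forms; we did not run experiments on data.

**FICO parameters.** Liao and Naghizadeh (2023) report $n_b=0.12$, $\alpha_b=0.34$ and $\alpha_a=0.76$, which give $\sigma\approx0.0575$. Whatever the score distributions are, Propositions 1 and 2 give:

| $\beta$ | 0.9 | 0.8 | 0.5 |
|---|---|---|---|
| $V_{\rm TPR}/V_{\rm MU}$ | 5.4% | 5.0% | 3.8% |

At $\beta=0.8$, a lender subject to TPR would pay about one twentieth of what an unconstrained lender would pay for the same repair.

**Dependence on the cost.** Let $\gamma$ be uniform on $[0,1]$ in both groups. Under label flipping, $\rho=1-n_b(1-\beta)$, and both fair firms accept the agents with $\gamma>c/\rho$. Therefore
$$v_{\rm MU}(c)=\tfrac{n_b}2\big(\min\{1,c/\beta\}-c\big)^2,\qquad v_{\rm DP}(c)=v_{\rm TPR}(c)=\tfrac12\big(\min\{1,c/\rho\}-c\big)^2 .$$
The fair firm has the larger incentive exactly when $u_-/u_+>\rho/(\sqrt{n_b}\,(1-\beta))$. For $n_b=0.12$ and $\beta=0.8$, this cutoff is about $14$. So in this example the inference of Liao and Naghizadeh is correct for very selective firms, although it fails on average.

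Now suppose that debiasing has a price between $V_{\rm TPR}$ and $V_{\rm MU}$. The unconstrained firm pays it and accepts everyone with $\gamma>c$, which is a fair policy here. The constrained firm declines and accepts fewer agents from both groups. This is a label-bias analogue of the effect found by Fu et al. (2022).

## 5 Conclusion

We determined how constraints unaffected by a labeling bias change the cost-averaged value of removing it. Under label flipping, the firm's value falls by exactly the spillover to the advantaged group, and it falls furthest under TPR. For general biases on finitely many types, sharing gains is equivalent to never raising the value. A regulator who adopts such a criterion for its robustness may therefore need a separate requirement on data quality.

# Appendix

## A Discussion, Limitations, and Future Work

**Flips in the advantaged group.** Replacing $(Y,\pi,c)$ by $(1-Y,1-\pi,1-c)$ changes each objective only by a term that does not depend on the policy. After also exchanging the groups, Propositions 1 and 2 apply when unqualified advantaged agents are labeled as qualified. The weight becomes $1/(1-c)$, and False Positive Rate Parity (FPR) becomes the least sensitive constraint.

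**The role of the weight.** Propositions 1 and 2 are specific to the weight $1/c$, and the ranking of TPR and DP can change with the weight. For example, let $n_a=n_b=\frac12$ and $\gamma_b\equiv\frac12$, and let $\gamma_a$ be $0$ or $1$ with equal probability. For $w\equiv1$, direct integration gives $V^w_{\rm TPR}=(1-\beta)^2/24$ and $V^w_{\rm DP}=(1-\beta)^2/32$.

**Settings not covered.** We work with populations rather than samples. We also exclude biases that move the feasible set. These include feature measurement errors in general, and flips in group $b$ under FPR or Equalized Odds. In those cases debiasing also restores compliance, so its value depends on how violations are penalized.

## B Additional Related Work

Wang, Liu, and Levy (2021) observe that parity constraints can pass label noise on to groups with clean labels. Garg, Kim, and Reingold (2019) and van Rooyen (2026) study when better information helps a constrained decision maker. We instead compare the value of the same correction across constraints. Whitmeyer (2022) and de Lara (2025) characterize when one decision problem values information more than another, and Lemma 1 is in the spirit of Whitmeyer's results on removing actions.

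Several of our tools are known.

- Averaging regret over costs is the representation of proper scoring rules due to Schervish (1989).
- That flipping positive labels uniformly rescales the profile underlies the work of Elkan and Noto (2008).
- Our arguments with coordinatewise maxima and minima follow Topkis (1978).
- The equivalence of (a) and (b) in Proposition 3 is a form of the description of complements in Baldwin and Klemperer (2019). Our contribution there is the link with (c) and (d).
- Concavity of $1/w$ is the condition of Bauschke and Borwein (2001) for joint convexity of a Bregman divergence.
- The quantile description of DP optima appears in Gaucher, Schreuder, and Chzhen (2023), following Chzhen et al. (2020) and Le Gouic, Loubes, and Rigollet (2020).

## C Proofs for Section 3

We repeatedly use the following envelope fact.

**(E)** Let $\phi(z)=\max_{\pi\in K}\{F_0(\pi)+zF_1(\pi)\}$, with $F_0,F_1$ bounded, and let $\pi^z$ be any maximizer. Then $\phi$ is convex and Lipschitz, and $F_1(\pi^z)$ is a subgradient at $z$. Hence $F_1(\pi^z)$ is nondecreasing and $\phi(z')-\phi(z)=\int_z^{z'}F_1(\pi^u)\,du$. For all but countably many $z$, all maximizers have the same value of $F_1$.

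### C.1 Proof of Lemma 1

Let $\pi^\circ\notin K$ be deterministic. Let $O$ be the set of profiles that exceed $c$ where $\pi^\circ=1$ and are below $c$ elsewhere. On $O$, the unique unconstrained optimum is $\pi^\circ$.

First take $\gamma\in O$ and $\hat\gamma<c$. Both biased firms reject everyone, so $v_K(c)=h(c)<U_c(\pi^\circ)=v_{\rm MU}(c)$.

Next take $\hat\gamma\in O$, and pick a type $i$ at which $\hat\pi_c$ differs from $\pi^\circ$. Choose $\gamma\in O$ with $\gamma_i=\hat\gamma_i$ and all other coordinates sufficiently close to $c$. The constant policy with value $\pi_i^\circ$ then has a higher true payoff than $\hat\pi_c$. Thus $v_K(c)>0=v_{\rm MU}(c)$. ∎

### C.2 Proof of Lemma 2

Since $0,1\in K$, the maximum of $\mathbb E[(\hat\gamma-c)\pi]$ equals $\hat A$ at $c=0$ and $0$ for $c\ge1$. By (E),
$$\int_0^\infty N(\hat\pi_c)\,dc=\hat A .$$
Likewise, $h$ is Lipschitz, $h(0)=A$, and $h(c)=0$ for $c\ge1$. The following integral therefore converges absolutely, and
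$$\int_0^\infty\big[h(c/\lambda)-h(c)\big]\frac{dc}c=\lim_{\eta\downarrow0}\int_{\eta/\lambda}^{\eta}h(c)\frac{dc}c=A\ln\lambda .$$
Now write
$$h(c/\lambda)-U_{c/\lambda}(\hat\pi_c)=\big[h(c/\lambda)-h(c)\big]+v_K(c)+(1/\lambda-1)\,c\,N(\hat\pi_c).$$
Integrate against $dc/c$ over $(0,\infty)$. By scale invariance the left side gives $R(\lambda)$. The right side gives $A\ln\lambda+V_K+(1/\lambda-1)\hat A$. ∎

### C.3 Proof of Proposition 1

The policy $\pi_{s,c}$ maximizes $T_a+sT_b-cN$. Comparing it with the policy $1$ gives $0\le A_a-T_a(\pi_{s,c})\le c$. Hence $0\le L_K\le1$.

Apply Lemma 2 with $\lambda=\beta$ and $\hat A=A_a+\beta A_b$:
$$V_K=R(\beta)+A_b\,\ell(\beta)-A_a\,\ell(1/\beta).\tag{1}$$

To compute $R(\beta)$, fix $c$ and let $\phi(z)=\max_K\{zT_a+T_b-cN\}$ for $z\in[1,1/\beta]$. This maximum is attained at $\pi_{1/z,\,c/z}$. Moreover,
$$h(c)=\phi(1),\qquad U_c(\pi_{\beta,\beta c})=\phi(1/\beta)-(1/\beta-1)\,T_a(\pi_{\beta,\beta c}).$$
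By (E) and the substitution $s=1/z$,
$$h(c)-U_c(\pi_{\beta,\beta c})=\int_\beta^1\big[T_a(\pi_{\beta,\beta c})-T_a(\pi_{s,sc})\big]\frac{ds}{s^2}.\tag{2}$$
The integrand is nonnegative by (E), and it vanishes for $c>1/\beta$.

For $s\in[\beta,1]$, rescaling the cost and using $\pi_{s,u}=0$ for $u>1$ gives
$$\int_0^{1/\beta}\big[A_a-T_a(\pi_{s,sc})\big]\frac{dc}c=\int_0^{s/\beta}\big[A_a-T_a(\pi_{s,u})\big]\frac{du}u=L_K(s)+A_a\ln\frac s\beta .$$
Integrating (2) against $dc/c$ and applying Tonelli's theorem,
$$R(\beta)=\int_\beta^1\Big[L_K(s)-L_K(\beta)+A_a\ln\frac s\beta\Big]\frac{ds}{s^2}=-S_K+A_a\,\ell(1/\beta).$$
Together with (1), this gives $V_K+S_K=A_b\ell(\beta)$.

Under MU, the policy on group $a$ is $1\{\gamma_a>c\}$ for every $s$, except at countably many costs. Thus $S_{\rm MU}=0$ and $V_{\rm MU}=A_b\ell(\beta)$. ∎

### C.4 Proof of Proposition 2

Since $\hat A=\rho A$, Lemma 2 with $\lambda=\rho$ gives
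$$V_K=A\,\ell(\rho)+R(\rho).\tag{3}$$
Let $\kappa=A\sigma(1-\sigma)(1-\beta)/\rho>0$. From $1-\rho=\sigma(1-\beta)$ and $\rho-\beta=(1-\sigma)(1-\beta)$, we get
$$T_a+\beta T_b-\rho cN=\rho\,(U_c+\kappa\Delta).$$
So $\tilde\pi_c:=\hat\pi_{\rho c}$ maximizes $U_c+\kappa\Delta$ over $K$. Call this maximum $\tilde h(c)$. It satisfies $\tilde h(0)=A$, and $\tilde h(c)=0$ for $c\ge1/\rho$.

*Part (i).* The lower bound follows from (3) and $R(\rho)\ge0$. If $\Delta=0$ on $K$, then $\tilde\pi_c$ maximizes $U_c$, so $R(\rho)=0$. The series $\ell(1-z)=\sum_{k\ge2}z^k/k$ gives $\ell(\rho)\le\sigma^2\ell(\beta)$. Hence $A\ell(\rho)\le\sigma A_b\ell(\beta)=\sigma V_{\rm MU}$.

*An inequality for parts (ii) and (iii).* We claim that
$$R(\rho)\ge\frac2A\,\sup_{c\ge0}\big(\tilde h(c)-h(c)\big)^2 .\tag{4}$$
For $t\in(0,1)$, let $\mu(t)=\sup\{c>0:N(\pi_c)>t\}$, with $\sup\emptyset=0$. Define $\tilde\mu$ in the same way from $\tilde\pi_c$. Both functions are nonincreasing. By (E) and Fubini's theorem,
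$$h(c)=\int_0^1(\mu-c)_+\,dt,\qquad\tilde h(c)=\int_0^1(\tilde\mu-c)_+\,dt .\tag{5}$$
In particular, $\mu/A$ and $\tilde\mu/A$ are probability densities.

Let $\pi\in K$ have $N(\pi)=\nu\in(0,1)$. Then $U_{\mu(\nu)}(\pi)\le h(\mu(\nu))=\int_0^\nu(\mu(t)-\mu(\nu))\,dt$. Adding $(\mu(\nu)-c)\nu$ to both sides gives
$$U_c(\pi)\le\int_0^\nu(\mu-c)\,dt .$$
This also holds, with equality, for $\nu\in\{0,1\}$. Therefore
$$h(c)-U_c(\tilde\pi_c)\ge\int_0^1(\mu(t)-c)\big(1\{c<\mu(t)\}-1\{t<N(\tilde\pi_c)\}\big)\,dt .$$
The integrand is nonnegative. Its second indicator equals $1\{c<\tilde\mu(t)\}$ unless $c=\tilde\mu(t)$. By Tonelli's theorem and then Pinsker's inequality,
$$R(\rho)\ge\int_0^1\Big(\mu\ln\frac\mu{\tilde\mu}-\mu+\tilde\mu\Big)dt=A\,{\rm KL}\Big(\frac\mu A\,\Big\|\,\frac{\tilde\mu}A\Big)\ge\frac{2D^2}A,$$
where $D=\int(\mu-\tilde\mu)_+=\int(\tilde\mu-\mu)_+$. By (5), $|\tilde h-h|\le D$. This proves (4).

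*Part (ii).* Suppose $R(\rho)=0$. Then $\tilde\pi_c$ maximizes $U_c$ for almost every $c$, and $\tilde h=h$ by (4). For these costs, $\kappa\Delta(\tilde\pi_c)=\tilde h(c)-h(c)=0$. This gives both stated conditions.

Conversely, assume both conditions. For almost every $c$ we have $\Delta(\tilde\pi_c)=0$, and some maximizer $\pi'$ of $U_c$ has $\Delta(\pi')=0$. Then $U_c(\tilde\pi_c)=\tilde h(c)\ge U_c(\pi')=h(c)$. Hence $R(\rho)=0$.

*Part (iii).* We have $\tilde h(c)\ge h(c)+\kappa\Delta(\pi_c)$, so the bound follows from (3) and (4).

For sharpness, take $K={\rm MU}$, $\sigma=\frac12$, and constant profiles with $\gamma_b<c<\gamma_a$. Then $\Delta(\pi_c)=1$. As $\beta\to1$, both $V_{\rm MU}-V_{\rm TPR}$ and its lower bound are asymptotic to $A(1-\beta)^2/8$. ∎

### C.5 Proof of Corollary 1

Let $t_g$ denote the constrained rate of group $g$. Given $t_g$, an optimal policy maximizes $T_g$ under DP, and minimizes the accepted mass in group $g$ under TPR. Neither subproblem depends on $s>0$ or $c>0$.

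At an optimum, group $g$ therefore has $T_g=\tau_g(t_g)$ and accepted mass $\nu_g(t_g)$, for fixed functions $\tau_g$ and $\nu_g$. Here $\tau_g$ is nondecreasing and $\nu_g$ is strictly increasing. (For TPR, the latter follows by scaling a policy down.) The firm maximizes
$$F_s(t)=\tau_a(t_a)+s\,\tau_b(t_b)-c\,[\nu_a(t_a)+\nu_b(t_b)]$$
over $\{t\in[0,1]^2:|t_a-t_b|\le\epsilon\}$. This set is closed under coordinatewise maxima $\vee$ and minima $\wedge$.

Let $s<s'$, with respective optima $t,t'$. Then
$$F_{s'}(t\vee t')+F_s(t\wedge t')-F_{s'}(t')-F_s(t)=(s'-s)\big[\tau_b(t_b\vee t_b')-\tau_b(t_b')\big]\ge0,$$
so $t\vee t'$ is also optimal at $s'$. By (E), for all but countably many $c$, it has the same accepted mass as $t'$. This forces $t\le t'$.

Hence $T_a(\pi_{s,c})\le T_a(\pi_{s',c})$ for almost every $c$. So $L_K$ is nonincreasing and $S_K\ge0$. Propositions 1 and 2 give the two inequalities. ∎

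### C.6 Proof of Proposition 3

Let $P$ be the convex hull of $K$; its vertices belong to $K$. After a common positive scaling, any two vectors $y\le y'$ in $\mathbb R^m$ have coordinates $p_i(\hat\gamma_i-\frac12)$ and $p_i(\gamma_i-\frac12)$ for some profiles $\hat\gamma\le\gamma$. So (a) says that if $y\le y'$ have unique maximizers $\pi,\pi'$ over $P$, then $\pi\le\pi'$.

This holds when $K$ is closed under $\vee$ and $\wedge$, as claimed in Section 3.2. Indeed, $y'\cdot(\pi\vee\pi')+y\cdot(\pi\wedge\pi')\ge y'\cdot\pi'+y\cdot\pi$, which forces $\pi\vee\pi'=\pi'$.

*(a) implies (b).* Suppose an edge $[\pi,\pi+e]$ has $e_i>0>e_j$. Choose $y$ whose set of maximizers is this edge. Slightly lowering $y_i$ makes $\pi$ the unique maximizer, and slightly raising it makes $\pi+e$ the unique maximizer. Since $e_j<0$, this contradicts (a).

*(b) implies (a).* Perturb $y$ and $y'$, keeping their unique maximizers, so that two conditions hold: $y<y'$ in every coordinate, and the segment between them avoids the normal cones of all faces of dimension at least two. This is possible because there are finitely many such cones, each of codimension at least two.

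Along the segment, the maximizer changes finitely often. Each change is a move by an edge vector $e$ with $(y'-y)\cdot e>0$. By (b), $e\ge0$. Thus $\pi\le\pi'$.

*(a) and (b) imply (c).* Write $\langle u,u'\rangle=\sum_ip_iu_iu'_i$. Let $\delta=\gamma-\hat\gamma$ and $\xi_s=\hat\gamma+s\delta$ for $s\in[0,1]$. Let $\Phi(s)$ be the value $V_K^w$ when the firm trains on $\xi_s$. Then $\Phi(0)=V_K^w$ and $\Phi(1)=0$. Only costs between the smallest and largest coordinates of $\gamma$ and $\hat\gamma$ contribute, and $w$ is bounded there.

By (b), every edge vector $e$ has $\langle1,e\rangle\ne0$. So for each $s$, the optimum is a unique vertex for all but finitely many $c$. Such a vertex remains the unique optimum for nearby $s$. By dominated convergence, $\Phi$ is continuous.

Fix $s$ and lower $c$ from $1$ to $0$. By (a), the optimum runs through a chain of distinct vertices $0=\pi^0\le\dots\le\pi^J=1$. The increments $e_j=\pi^j-\pi^{j-1}$ are nonnegative vectors whose sum is the all-ones vector. The $j$th switch occurs at
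$$c_j(s)=\langle\xi_s,e_j\rangle/\langle1,e_j\rangle .$$

The set of $(s,c)$ at which a given vertex is uniquely optimal is convex, so its projection on the $s$ axis is an interval. Hence, apart from finitely many points, $[0,1]$ splits into finitely many open intervals on which the chain is constant.

On each such interval, the chosen policy is $\sum_je_j1\{c<c_j(s)\}$. Since $\langle\gamma-c_j,e_j\rangle=(1-s)\langle\delta,e_j\rangle$, differentiation gives
$$-\Phi'(s)=(1-s)\sum_jw(c_j)\frac{\langle\delta,e_j\rangle^2}{\langle1,e_j\rangle}.$$
Because $e_j\ge0$, we can apply the Cauchy–Schwarz inequality, and then Jensen's inequality for the concave function $1/w$:
$$\langle\delta,e_j\rangle^2\le\langle w(\xi_s)\delta^2,e_j\rangle\,\langle1/w(\xi_s),e_j\rangle\le\langle w(\xi_s)\delta^2,e_j\rangle\,\frac{\langle1,e_j\rangle}{w(c_j)} .$$
Here functions of vectors act coordinatewise. Summing over $j$ gives $-\Phi'(s)\le(1-s)\langle w(\xi_s)\delta^2,1\rangle$. Integrating over $s$,
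$$V_K^w\le\sum_ip_i\int_{\hat\gamma_i}^{\gamma_i}(\gamma_i-z)\,w(z)\,dz=V^w_{\rm MU}.$$

*(c) implies (d).* Take $M=1$.

*(d) implies (b).* Suppose that $[\pi,\pi+e]$ is an edge and that $e$ has entries of both signs. Choose $p>0$ with $\langle1,e\rangle=0$. Choose $y$ whose set of maximizers is this edge, scaled so that $\xi_i=\frac12+y_i/p_i$ lies in $(0,1)$ for all $i$. Let $\gamma=\xi+\eta e$ and $\hat\gamma=\xi-\eta e$.

There is a fixed interval of costs around $\frac12$ on which, for all small $\eta>0$, both optima lie on this edge. Since $\langle\xi\pm\eta e-c,e\rangle=\pm\eta\langle e,e\rangle$, on that interval we have $\pi_c=\pi+e$, $\hat\pi_c=\pi$, and $v_K(c)=\eta\langle e,e\rangle$. So $V_K^w$ is at least a constant times $\eta$, while $V_{\rm MU}^w=O(\eta^2)$. This contradicts (d).

*Weights that are not admissible.* If $1/w$ is not concave, there are $\gamma_1,\gamma_2\in(0,1)$ and positive $p_1,p_2$ with $p_1+p_2=1$ such that
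$$B:=\sum_i\frac{p_i}{w(\gamma_i)}>\frac1{w(\bar\gamma)},\qquad\text{where }\bar\gamma=\sum_ip_i\gamma_i .$$
The constraint $K=\{(t,t):t\in[0,1]\}$ shares gains. Let $\hat\gamma_i=\gamma_i-\eta/w(\gamma_i)$. As $\eta\downarrow0$,
$$V_K^w=\int_{\bar\gamma-\eta B}^{\bar\gamma}(\bar\gamma-c)\,w(c)\,dc\sim\tfrac12\eta^2B^2w(\bar\gamma),\qquad V_{\rm MU}^w\sim\tfrac12\eta^2B .$$
The ratio tends to $Bw(\bar\gamma)>1$. ∎

### C.7 Proof of Proposition 4

Let $Q=n_aq_a+n_bq_b$ and $\hat Q=n_aq_a+n_b\hat q_b$. At a common selection rate $\tau$, the biased firm accepts the top fraction $\tau$ of each group, for a perceived payoff of $\int_0^\tau(\hat Q-c)\,dt$. Since $\hat Q$ is strictly decreasing, it accepts the ranks with $\hat Q(t)>c$. The same holds for the clean firm with $Q$. Thus
$$v_{\rm DP}(c)=\int_0^1\Big[(Q-c)_+-\big(Q-n_b(q_b-\bar q_b)-c\big)1\{\hat Q>c\}\Big]dt,\tag{6}$$
$$v_{\rm MU}(c)=n_b\int_0^1\Big[(q_b-c)_+-(\bar q_b-c)1\{\hat q_b>c\}\Big]dt .\tag{7}$$

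*Part (i).* Integrating over $c\in(0,1)$ gives
$$V^w_{\rm DP}=\int_0^1\Big[\tfrac12(Q-\hat Q)^2+n_b(q_b-\bar q_b)\hat Q\Big]dt,$$
$$V^w_{\rm MU}=n_b\int_0^1\Big[\tfrac12(q_b-\hat q_b)^2+(q_b-\bar q_b)\hat q_b\Big]dt .$$
Substituting $Q-\hat Q=n_b(q_b-\hat q_b)$ and the definition of $\hat Q$ proves the identity.

No fraction $\tau$ of group $b$ contains more qualified mass than its true top fraction $\tau$. Hence $\int_0^\tau(q_b-\bar q_b)\,dt\ge0$ for all $\tau$. Now $q_a(t)=\int_0^11\{q_a(t)>u\}\,du$, and each set $\{q_a>u\}$ is an initial interval. It follows that $\int_0^1 q_a(q_b-\bar q_b)\,dt\ge0$.

*Part (ii).* Now $\bar q_b=q_b$. Integrate (6) over $(0,c_0)$ and substitute $c=n_aq_a+n_bz$:
$$\int_0^{c_0}v_{\rm DP}(c)\,dc=n_b^2\int_0^1\!\int_{\hat q_b}^{q_b}(q_b-z)\,1\{n_aq_a+n_bz<c_0\}\,dz\,dt .$$
Since $z\le q_b\le q_a$, the indicator is at most $1\{z<c_0\}$. With that replacement, (7) shows that the right side equals $n_b\int_0^{c_0}v_{\rm MU}(c)\,dc$.

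*Part (iii).* When $\bar q_b=q_b$, the integrand in (6) vanishes unless $c$ lies between $Q(t)$ and $\hat Q(t)$. In that case it is at most $|Q-\hat Q|\le n_b$. Both $Q$ and $\hat Q$ are within $n_b$ of $q_a$, so such a rank has $|q_a(t)-c|\le n_b$. This proves the bound.

Since the distribution of $\gamma_a$ is atomless, the bound is $o(n_b)$. By (7), $v_{\rm MU}(c)/n_b$ does not depend on $n_b$, so the ratio tends to $0$. ∎
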